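\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks}

\DeclarePairedDelimiter\N{\|}{\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Xs}{X_\star}
\newcommand{\Ys}{Y_\star}
\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Dimension-free convergence of Toeplitz-structured, doubling and ADI iterations for algebraic Riccati equations}
\author{Claude}
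\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\kappa\ge1$ bound the norm of the data of an algebraic Riccati equation (counted as at least one) divided by their distance to a system that is not stabilizable or not detectable, and let $\Xs$ be the stabilizing solution.
We prove that, in exact arithmetic, the Toeplitz-structured approximations of Guo and Liang for the discrete-time equation reach error $\varepsilon$ relative to $I+\Xs$ in $O(\kappa^2\log(2/\varepsilon))$ steps, and give a stabilizing feedback after $O(\kappa^2\log 2\kappa)$ steps.
The constants are absolute. The dimension is arbitrary, the state matrix may be unstable and nonnormal, and $\N{\Xs}$ may be exponential in $\kappa^2$.
For the continuous-time equation with data of norm at most one, we bound the same error of the ADI iteration by $120\exp(-cS/\kappa^2)$. Here $c>0$ is absolute, $S=\sum_k\re\gamma_k/(1+|\gamma_k|^2)$, and the shifts $\gamma_k$ are arbitrary points of the open right half plane outside the spectrum of the state matrix.
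No choice of shifts made in advance improves the order $\kappa^2\log(1/\varepsilon)$.
We also show that, in discrete time with $l$ outputs, the largest possible number of eigenvalues of $\Xs$ above $\varepsilon$ has order $l(\kappa^2+\kappa\log(1/\varepsilon))$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the discrete-time and continuous-time algebraic Riccati equations (DARE and CARE)
\begin{align}
	X&=\D(X):=C^{\HH}C+A^{\HH}X(I+BB^{\HH}X)^{-1}A, \label{eq:dare}\\
	0&=A^{\HH}X+XA-XBB^{\HH}X+C^{\HH}C, \label{eq:care}
\end{align}
where $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{l\times n}$. Put
\begin{equation}\label{eq:delta}
	\delta=\min_{z\in\Omega}\ \min\left\{\sigma_{\min}\begin{bmatrix}zI-A&B\end{bmatrix},\
	\sigma_{\min}\begin{bmatrix}zI-A\\ C\end{bmatrix}\right\},
\end{equation}
with $\Omega=\{|z|\ge1\}$ for the DARE and $\Omega=\{\re z\ge0\}$ for the CARE.
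The system is stabilizable and detectable exactly when $\delta>0$. The equation then has a unique positive semi-definite solution $\Xs$, which is stabilizing \cite{LR}.
The number $\delta$ is the norm of the smallest complex perturbation that destroys one of the two properties \cite{Eising}. Hence the size of the data divided by $\delta$ is a condition number in the sense of Demmel \cite{Demmel}. We write $\kappa\ge1$ for an upper bound on $\max\{1,\N A,\N B,\N C\}/\delta$.

Guo and Liang \cite{GL} showed that the iterates $X_t=\D^t(0)$ have the Toeplitz-structured form
\begin{equation}\label{eq:fta}
	X_t=V_t^{\HH}(I+T_tT_t^{\HH})^{-1}V_t,\qquad
	V_t=\begin{bmatrix}C\\ CA\\ \vdots\\ CA^{t-1}\end{bmatrix},\quad
	T_t=\begin{bmatrix}0\\ CB&0\\ \vdots&\ddots&\ddots\\ CA^{t-2}B&\cdots&CB&0\end{bmatrix},
\end{equation}
and based on it a large-scale solver, the FFT-based Toeplitz-structured approximation (FTA).
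The structure-preserving doubling algorithm (SDA) \cite{Anderson,LinXu} computes the subsequence $X_{2^k}$.
After a Cayley transformation, the quadratic ADI method \cite{WB}, the Hamiltonian subspace iteration \cite{LS} and RADI \cite{RADI} generate the same sequence when their shift is kept constant \cite{RADI,GL}.
Guo and Liang argue that neither stability of $A$ nor a shift strategy is needed, and they observe steady convergence on large unstable problems. Their convergence theorem has no rate, and they point out that they cannot choose $t$ in advance.

This raises a basic question. Does the number of steps remain bounded as $n$ grows, if we know only that the system stays away from the unstabilizable and undetectable ones? The convergence results known to us fall into four groups.
\begin{enumerate}
	\item Error formulas and bounds in terms of the closed-loop or Hamiltonian matrix \cite{CWW,LinXu,LS}, and related bounds on the eigenvalues of $\Xs$ \cite{BB}, identify the asymptotic rate. Their constants involve $\Xs$, the dual solution, or the closed loop.
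	\item For stable $A$, Massoudi, Opmeer and Reis \cite{MOR} prove that the ADI iteration converges if its shifts satisfy the non-Blaschke condition $\sum_k\re\gamma_k/(1+|\gamma_k|^2)=\infty$.
	\item Nonasymptotic bounds from filtering and receding horizon control depend on Gramians or on a bound for the optimal cost \cite{DH,GR,STD}. Such quantities can grow exponentially with $n$ \cite{TZMMP}. Their relation to the distance to uncontrollability is studied in \cite{GahinetLaub}.
	\item Inverse-free spectral dichotomy converges at a speed governed by a distance to ill-posedness \cite{Malyshev,BDG}. It works with dense matrices and approximates an invariant subspace in angle, which does not determine the large eigenvalues of $\Xs$ to comparable relative accuracy.
\end{enumerate}
None of these bounds the number of low-rank steps in terms of $\kappa$ alone.

In this paper we give such a bound and show that its order is optimal. We measure the error of a Hermitian matrix $\wtd X$ by
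\begin{equation}\label{eq:err}
	\err(\wtd X)=\N[\big]{(I+\Xs)^{-1/2}(\Xs-\wtd X)(I+\Xs)^{-1/2}}.
\end{equation}
Thus $\err(\wtd X)\le\varepsilon$ means that every value of the quadratic form of $I+\Xs$ is reproduced to relative accuracy $\varepsilon$. It implies $\N{\Xs-\wtd X}\le\varepsilon(1+\N{\Xs})$.
The results below concern exact arithmetic and hold for all $n,m,l$.
\begin{itemize}
	\item For the DARE,
	\[
		\err(X_t)\le13\exp\Big(-\frac{t}{512\kappa^2}\Big),
	\]
	and the feedback obtained from $X_t$ is stabilizing after $O(\kappa^2\log2\kappa)$ steps (Theorems~\ref{thm:dare} and~\ref{thm:feedback}). A scalar equation has $\err(X_t)\ge\frac12\exp(-4t/\kappa^2)$. So, up to absolute constants, no system of any dimension is slower than a scalar one with the same $\kappa$.
	\item For the CARE, scaled so that $\N A,\N B,\N C\le1$, the ADI iterates satisfy
	\[
		\err(X_t)\le120\exp\Big(-\frac{c}{\kappa^2}\sum_{k=1}^t\frac{\re\gamma_k}{1+|\gamma_k|^2}\Big)
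	\]
	with an absolute constant $c>0$ (Theorem~\ref{thm:care}). The shifts are arbitrary points of the open right half plane that are not eigenvalues of $A$. For matrices, this makes the criterion of \cite{MOR} quantitative and removes its stability assumption. Among all shift sequences fixed in advance, a constant one has the optimal worst-case order.
	\item At most $O(l(\kappa^2+\kappa\log(1/\varepsilon)))$ eigenvalues of $\Xs$ exceed $\varepsilon\in(0,1)$ (Theorem~\ref{thm:rank}), and for the DARE this order is attained. For both equations there are examples, with one output and $B=I$, on which every approximation with error below $1/2$ has rank of order at least $\kappa^2$, whatever method produces it.
\end{itemize}

The main difficulty is that $\N{\Xs}$ can be exponential in $\kappa^2$, while the closed loop may contract by only $1-O(\kappa^{-2})$ per step. Combining a bound on the solution with a bound on the decay therefore leads to $\kappa^4$ steps. For the absolute error, $\kappa^4$ is in fact the right order (Example~\ref{ex:abs}). We show that in the measure \eqref{eq:err} the exponentially large factors affect only the first and the last $O(\kappa^2)$ steps of the horizon.

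Section~\ref{sec:prelim} states an estimate for sections of a block-Toeplitz operator, proved in Appendix~\ref{app}, and recalls an error enclosure. Sections~\ref{sec:dare} and~\ref{sec:care} treat the DARE and the CARE. Section~\ref{sec:examples} contains the lower bounds, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.}
We write $\N\cdot$ for the Euclidean and spectral norms, and $\sigma_{\min}$ for the $n$th singular value. For Hermitian matrices, $\preceq$ is the semi-definite order and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. For $W\succeq0$ we put $\N x_W=(x^{\HH}Wx)^{1/2}$. The unit coordinate vectors are $e_k$, and $\log$ is the natural logarithm. We work over $\C$, so real data are included.

\section{Preliminary}\label{sec:prelim}
The second matrix in \eqref{eq:delta} is the symbol of the block-Toeplitz operator that maps a sequence $(x_k)$ to $(x_{k+1}-Ax_k,\,Cx_k)$. On two-sided sequences this operator is bounded below by $\delta$, by Parseval's identity. If the sequence is cut off at a final time, the lower bound can become exponentially small. The next lemma says that only the last $O(\kappa^2)$ entries are responsible.

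\begin{lemma}\label{lm:section}
Let $a\ge1$, $\kappa\ge1$ and $\N A\le a$, and suppose that
\[
	\N{(zI-A)x}^2+\N{Cx}^2\ge(a/\kappa)^2\N x^2\qquad\text{for all }|z|\ge1,\ x\in\C^n.
\]
Let $N\ge127\kappa^2$ be an integer. Then every square-summable sequence $(x_k)_{k\le t}$ satisfies
\[
	\sum_{k\le t-N}\N{x_k}^2\le\frac{4\kappa^2}{a^2}\sum_{k<t}\big(\N{x_{k+1}-Ax_k}^2+\N{Cx_k}^2\big).
\]
\end{lemma}

We also need some standard facts on linear-quadratic control. A \emph{trajectory} $(x_k)$ with \emph{signal} $(s_k)$, and an \emph{adjoint trajectory} $(p_k)$ with signal $(\hat s_k)$, are sequences on an interval of integers such that, for some vectors $u_k$ and $v_k$,
\begin{align*}
	x_{k+1}&=Ax_k+Bu_k,& s_k&=(Cx_k,\,u_k)\in\C^{l+m},\\
	p_k&=A^{\HH}p_{k+1}+C^{\HH}v_k,& \hat s_k&=(v_k,\,-B^{\HH}p_{k+1})\in\C^{l+m}.
\end{align*}
The \emph{cost} of a trajectory is $\sum_k\N{s_k}^2$. Substitution gives $p_k^{\HH}x_k-p_{k+1}^{\HH}x_{k+1}=\hat s_k^{\HH}s_k$, and hence
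\begin{equation}\label{eq:green}
	p_i^{\HH}x_i-p_j^{\HH}x_j=\sum_{k=i}^{j-1}\hat s_k^{\HH}s_k,\qquad i\le j.
\end{equation}
For $W\succeq0$ let $F_W=(I+BB^{\HH}W)^{-1}A$ be the closed-loop matrix. Then
\begin{equation}\label{eq:bellman}
	x^{\HH}\D(W)x=\min_u\big(\N{Cx}^2+\N u^2+\N{Ax+Bu}_W^2\big).
\end{equation}
The unique minimizer is $u=-B^{\HH}WF_Wx$, for which $Ax+Bu=F_Wx$. In particular $\D$ is monotone. Also, $x^{\HH}\D^t(W)x$ is the minimum of the cost plus $\N{x_t}_W^2$ over all trajectories on $[0,t]$ with $x_0=x$.

Now let $X\succeq0$ solve \eqref{eq:dare} and let $Y\succeq0$ solve the dual equation
\begin{equation}\label{eq:dual}
	Y=BB^{\HH}+AY(I+C^{\HH}CY)^{-1}A^{\HH}.
\end{equation}
The two equations and \eqref{eq:green} give the following.
\begin{enumerate}[(T1)]
	\item If $x_{k+1}=F_Xx_k$, then $(x_k)$ is a trajectory with signal $s_k=(Cx_k,-B^{\HH}Xx_{k+1})$, and $(Xx_k)$ is an adjoint trajectory with the same signal. Moreover $\N{s_k}^2=\N{x_k}_X^2-\N{x_{k+1}}_X^2$.
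	\item If $q_k=(I+C^{\HH}CY)^{-1}A^{\HH}q_{k+1}$, then $(Yq_k)$ is a trajectory with signal $s_k'=(CYq_k,B^{\HH}q_{k+1})$, and $(q_k)$ is an adjoint trajectory with signal $-s_k'$. Moreover $\N{s_k'}^2=\N{q_{k+1}}_Y^2-\N{q_k}_Y^2$.
\end{enumerate}

For SDA, the upper bound in the next lemma is due to Lin and Xu \cite{LinXu}. We include a proof because we need it for varying shifts.

\begin{lemma}\label{lm:enclosure}
Let $t$ systems have Riccati maps $\D_1,\dots,\D_t$. Suppose they share a solution $X\succeq0$ of \eqref{eq:dare} and a solution $Y\succeq0$ of \eqref{eq:dual}. Let $F^{(j)}$ be the closed-loop matrix of the $j$th system at $X$, and put $\Phi=F^{(1)}\cdots F^{(t)}$. Then $X_t=\D_t\circ\dots\circ\D_1(0)$ satisfies
\[
	\Phi^{\HH}X\Phi\preceq X-X_t\preceq\Phi^{\HH}(X+XYX)\Phi.
\]
\end{lemma}
\begin{proof}
Use system $t-k$ for the step from time $k$ to time $k+1$. Since \eqref{eq:green}, \eqref{eq:bellman}, (T1) and (T2) rest on one-step identities, they remain valid. So $x^{\HH}X_tx$ is the least cost of a trajectory on $[0,t]$ starting at $x$.

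The trajectory in (T1) ends at $\Phi x$ and has cost $\N x_X^2-\N{\Phi x}_X^2$. This proves the lower bound.
Every other trajectory from $x$ differs from it by a trajectory $(\xi_k)$ with $\xi_0=0$. Let $d$ be the cost of $(\xi_k)$, and put $q=X\Phi x$. By \eqref{eq:green} for $(Xx_k)$ and $(\xi_k)$, the cost of the sum is
\[
	\N x_X^2-\N{\Phi x}_X^2-2\re q^{\HH}\xi_t+d .
\]
By \eqref{eq:green} for $(\xi_k)$ and the adjoint trajectory in (T2) with $q_t=q$, we have $|q^{\HH}\xi_t|\le\N q_Y\sqrt d$. So the cost is at least $\N x_X^2-\N{\Phi x}_X^2-\N q_Y^2$, which proves the upper bound.
\end{proof}

\section{DARE}\label{sec:dare}
In this section $a\ge1$ and $\kappa\ge1$ are numbers such that, with $\Omega=\{|z|\ge1\}$ in \eqref{eq:delta},
\begin{equation}\label{eq:hyp}
	\fbox{$\N A,\N B,\N C\le a$\quad and\quad $\delta\ge a/\kappa$.}
\end{equation}
Let $\Xs$ and $\Ys$ be the positive semi-definite solutions of \eqref{eq:dare} and \eqref{eq:dual}. Both are stabilizing, so the sequences in (T1) and (T2) decay geometrically, forwards and backwards in time respectively. We write
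\[
	F=F_{\Xs},\qquad Z=\Xs+\Xs\Ys\Xs,\qquad N=\lceil127\kappa^2\rceil\le128\kappa^2 .
\]

\subsection{In the operator view}
We begin with three estimates for square-summable sequences. For a trajectory on $(-\infty,t]$, Lemma~\ref{lm:section} and $\N{Bu_k}\le a\N{u_k}$ give
\begin{equation}\label{eq:past}
	\sum_{k\le t-N}\N{x_k}^2\le4\kappa^2\sum_{k<t}\N{s_k}^2 .
\end{equation}
For an adjoint trajectory on $[0,\infty)$, the same lemma applied to $(A^{\HH},B^{\HH})$ in reversed time gives
\begin{equation}\label{eq:future}
	\sum_{k\ge N}\N{p_k}^2\le4\kappa^2\sum_{k\ge0}\N{\hat s_k}^2 .
\end{equation}
For a trajectory on $[0,\infty)$, extend the sequence by zero and use Parseval's identity on $|z|=1$. The jump at time $0$ contributes $\N{x_0}^2$, and we obtain
\begin{equation}\label{eq:parseval}
	\sum_{k\ge0}\N{x_k}^2\le\kappa^2\Big(\N{x_0}^2+\sum_{k\ge0}\N{s_k}^2\Big).
\end{equation}

The next theorem describes the closed loop. Its proof pairs states with adjoint states, as is done in the energy method for turnpike estimates \cite{PZ}. Part (c) removes the factor $\Xs\Ys$ from Lemma~\ref{lm:enclosure} at the price of $3N$ steps, however large that factor is.

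\begin{theorem}\label{thm:loop}
Suppose that \eqref{eq:hyp} holds.
\begin{enumerate}[(a)]
	\item Every trajectory $(x_k')$ on $[0,j]$ with $j\ge N$ and signal $(s_k')$ satisfies
	\[
		\N{x_0'}_{\Xs}\le\Big(\sum_{k=0}^{j-1}\N{s_k'}^2\Big)^{1/2}+2\kappa\N{x_j'} .
	\]
	In particular $\N{\Xs},\N{\Ys}\le2Na^{2N}$.
	\item There is a matrix $Q$ such that
	\[
		\Xs+\frac{I+\Xs}{2N}\preceq Q\preceq2(I+\Xs),\qquad F^{\HH}QF\preceq\Big(1-\frac1{4N}\Big)Q .
	\]
	\item For every $x$ we have $\N{F^{3N}x}_Z^2\le3\N x_{\Xs}^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $x$, put $x_k=F^kx$ and $p_k=\Xs x_k$. By (T1), the numbers $\N{x_k}_{\Xs}^2=p_k^{\HH}x_k$ are nonincreasing, and the common signal satisfies $\sum_k\N{s_k}^2=\N x_{\Xs}^2$. By \eqref{eq:future} and \eqref{eq:parseval},
\begin{equation}\label{eq:two}
	\sum_{k\ge N}\N{p_k}^2\le4\kappa^2\N x_{\Xs}^2,\qquad
	\sum_{k\ge0}\N{x_k}^2\le\kappa^2\N x_{I+\Xs}^2 .
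\end{equation}

(a) Take $x=x_0'$. By \eqref{eq:green}, $\N x_{\Xs}^2=\sum_{k=0}^{j-1}s_k^{\HH}s_k'+p_j^{\HH}x_j'$. Since $\N{p_j}\le2\kappa\N x_{\Xs}$, the Cauchy--Schwarz inequality gives the first claim. The choice $x_k'=A^kx$ and $j=N$ gives $\N{\Xs}\le(\sqrt N+2\kappa)^2a^{2N}\le2Na^{2N}$. The dual system $(A^{\HH},C^{\HH},B^{\HH})$ also satisfies \eqref{eq:hyp}, so the same bound holds for $\Ys$.

(b) Let $P=\sum_{k\ge0}(F^k)^{\HH}(I+\Xs)F^k$. By \eqref{eq:two},
\[
	x^{\HH}Px=\sum_{k\ge0}\N{x_k}^2+\sum_{k=0}^{N-1}\N{x_k}_{\Xs}^2+\sum_{k\ge N}p_k^{\HH}x_k
	\le(\kappa^2+N+2\kappa^2)\N x_{I+\Xs}^2 .
\]
Hence $I+\Xs\preceq P\preceq2N(I+\Xs)$, and $Q=\Xs+P/(2N)$ lies between the stated bounds. Since $F^{\HH}\Xs F\preceq\Xs$ and $F^{\HH}PF=P-(I+\Xs)$,
\[
	F^{\HH}QF\preceq Q-\frac{I+\Xs}{2N}\preceq Q-\frac{Q}{4N}.
\]

(c) Put $q=p_{3N}$. Let $x_k'=\Ys q_k$ be the trajectory of (T2) on $(-\infty,3N]$ with $q_{3N}=q$. Its cost is $\N q_{\Ys}^2$, so \eqref{eq:past} gives
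\begin{equation}\label{eq:three}
	\sum_{k\le2N}\N{x_k'}^2\le4\kappa^2\N q_{\Ys}^2 .
\end{equation}
For each $k$ with $N\le k<2N$, identity \eqref{eq:green} on $[k,3N]$ yields
\[
	\N q_{\Ys}^2=p_{3N}^{\HH}x_{3N}'\le\N{p_k}\N{x_k'}+\N x_{\Xs}\N q_{\Ys}.
\]
These $N$ values of $k$ occur both in the first sum of \eqref{eq:two} and in \eqref{eq:three}. Averaging over them gives
\[
	\N q_{\Ys}^2\le\Big(\frac{4\kappa^2}{N}+1\Big)\N x_{\Xs}\N q_{\Ys},
\]
so $\N q_{\Ys}^2\le2\N x_{\Xs}^2$. Finally $\N{F^{3N}x}_Z^2=\N{x_{3N}}_{\Xs}^2+\N q_{\Ys}^2\le3\N x_{\Xs}^2$.
\end{proof}

\subsection{In the matrix view}
We can now prove the convergence bound. The same argument covers an arbitrary positive semi-definite initial term, a case also raised in \cite{GL}.

\begin{theorem}\label{thm:dare}
Suppose that \eqref{eq:hyp} holds. The matrices $X_t=\D^t(0)$ satisfy $0\preceq X_t\preceq\Xs$ and
\[
	\err(X_t)\le13e^{-t/(4N)}\le13\exp\Big(-\frac{t}{512\kappa^2}\Big),\qquad t\ge0 .
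\]
More generally, if $0\preceq W\preceq\omega(I+\Xs)$, then $\err(\D^t(W))\le\max\{13,4N\omega\}\,e^{-t/(4N)}$.
\end{theorem}
\begin{proof}
Monotonicity gives $0\preceq X_t\preceq\Xs$. So $\err(X_t)\le1$, which settles the case $t<3N$. For $t\ge3N$, apply Lemma~\ref{lm:enclosure} and then parts (c) and (b) of Theorem~\ref{thm:loop}:
\[
	x^{\HH}(\Xs-X_t)x\le\N{F^tx}_Z^2\le3\N{F^{t-3N}x}_Q^2\le6e^{-(t-3N)/(4N)}\N x_{I+\Xs}^2 .
\]
Since $6e^{3/4}<13$, the first claim follows.

For the second, $\D^t(W)\succeq X_t$ by monotonicity. Inserting the trajectory $F^kx$ in the minimum that defines $\D^t(W)$, and using $W\preceq2N\omega Q$, we get
\[
	x^{\HH}(\D^t(W)-\Xs)x\le\N{F^tx}_W^2\le4N\omega e^{-t/(4N)}\N x_{I+\Xs}^2 .\qedhere
\]
\end{proof}

\paragraph{Choice of the parameter.}
For $0<\varepsilon<1$, FTA reaches error $\varepsilon$ with $t=\lceil512\kappa^2\log(13/\varepsilon)\rceil$. SDA reaches it after
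\[
	\big\lceil2\log_2\kappa+\log_2\log(13/\varepsilon)\big\rceil+9
\]
doubling steps. For $\varepsilon\le1/4$, Example~\ref{ex:scalar} shows that the first number is optimal up to a constant factor, and the second up to an additive constant.

\paragraph{Time complexity.}
By \eqref{eq:fta}, a factor of $X_t$ with $lt$ rows needs fewer than $lt$ products of $A^{\HH}$ with a vector. Even without the FFT, the remaining work is $O(nlt(m+lt)+l^2(l+m)t^3)$ arithmetic operations. For fixed $\kappa,\varepsilon,m,l$, the total is therefore linear in $n$ and in the number of nonzero entries of $A$.

\subsection{Stabilizing feedback}
A small value of $\err(\wtd X)$ permits an exponentially large absolute error, so it is not obvious that $\wtd X$ gives a useful feedback. The following lemma shows that the rank condition behind \eqref{eq:delta} persists, with a polynomial constant, in the norm defined by $I+\Xs$.

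\begin{lemma}\label{lm:mode}
Suppose that \eqref{eq:hyp} holds. If $x\ne0$ and $Ax+Bu=zx$ with $|z|\ge1$, then $d=\N{Cx}^2+\N u^2$ satisfies
\[
	\N x^2\le\kappa^2d\qquad\text{and}\qquad d+(|z|^2-1)\N x_{\Xs}^2>N^{-2}\N x_{I+\Xs}^2 .
\]
\end{lemma}
\begin{proof}
The first inequality follows from $(a/\kappa)^2\N x^2\le\N{Bu}^2+\N{Cx}^2\le a^2d$.
For the second, normalize $\N x_{I+\Xs}=1$ and suppose that it fails. Then $d\le N^{-2}$, so $\N x\le\kappa/N$ and $\N x_{\Xs}^2\ge1/2$. It follows that $|z|^2\le1+2N^{-2}$, and hence $|z|^N\le2$. Theorem~\ref{thm:loop}(a), applied to the trajectory $z^kx$ on $[0,N]$, now gives
\[
	\N x_{\Xs}\le2\sqrt{Nd}+4\kappa\N x\le\frac2{\sqrt N}+\frac{4\kappa^2}N<\frac14,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:feedback}
Suppose that \eqref{eq:hyp} holds, that $0\preceq\wtd X\preceq\Xs$, and that $\varepsilon=\err(\wtd X)\le1/(2N^2)$. Then $F_{\wtd X}$ has spectral radius less than one. The infinite-horizon cost $J(x)$ of the feedback $u_k=-B^{\HH}\wtd XF_{\wtd X}x_k$, started at $x$, satisfies
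\[
	J(x)\le x^{\HH}\Xs x+N^2\varepsilon\,x^{\HH}(I+\Xs)x .
\]
In particular, this applies to $X_t$ for every $t\ge4N\log(26N^2)$.
\end{theorem}
\begin{proof}
Let $x_k=F_{\wtd X}^kx$, with signal $s_k$. By \eqref{eq:bellman} and $\D(\wtd X)\preceq\Xs\preceq\wtd X+\varepsilon(I+\Xs)$,
\begin{equation}\label{eq:step}
	\N{s_k}^2+\N{x_{k+1}}_{\wtd X}^2-\N{x_k}_{\wtd X}^2\le\varepsilon\N{x_k}_{I+\Xs}^2 .
\end{equation}
Suppose that $F_{\wtd X}x=zx$ with $|z|\ge1$ and $\N x_{I+\Xs}=1$. With $d=\N{s_0}^2$, inequality \eqref{eq:step} reads $d+(|z|^2-1)\N x_{\wtd X}^2\le\varepsilon$. By Lemma~\ref{lm:mode}, $\N x^2\le\kappa^2\varepsilon$, so
\[
	\N x_{\wtd X}^2\ge1-\kappa^2\varepsilon-\varepsilon\ge\tfrac12\ge\tfrac12\N x_{\Xs}^2 .
\]
Thus $d+(|z|^2-1)\N x_{\Xs}^2\le2\varepsilon\le N^{-2}$, contrary to Lemma~\ref{lm:mode}. This proves stability.

Now let $x$ be arbitrary. Square the inequality in Theorem~\ref{thm:loop}(a) on each interval $[k,k+N]$, sum over $k$, and use \eqref{eq:parseval}:
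\[
	\sum_{k\ge0}\N{x_k}_{I+\Xs}^2\le2NJ(x)+(8\kappa^2+1)\sum_{k\ge0}\N{x_k}^2\le\frac{N^2}2\big(\N x^2+J(x)\big).
\]
Summing \eqref{eq:step} therefore gives $(1-N^2\varepsilon/2)(\N x^2+J(x))\le\N x_{I+\Xs}^2$. The cost bound follows because $(1-N^2\varepsilon/2)^{-1}\le1+N^2\varepsilon$. The last claim follows from Theorem~\ref{thm:dare}.
\end{proof}

\subsection{Eigenvalues of the solution}
Since $\rank X_t\le lt$, Theorem~\ref{thm:dare} already bounds the numerical rank of $\Xs$. After the first $O(l\kappa^2)$ eigenvalues, the decay is faster than that theorem suggests.

\begin{theorem}\label{thm:rank}
Suppose that \eqref{eq:hyp} holds. If $t\ge5N$ and $lt<n$, then
\[
	\lambda_{lt+1}(\Xs)\le e^{-(t-5N)/\kappa}.
\]
Hence at most $l\big(5N+\lceil\kappa\log(1/\varepsilon)\rceil\big)$ eigenvalues of $\Xs$ exceed $\varepsilon\in(0,1)$.
\end{theorem}
\begin{proof}
Put $\rho=1-1/(2\kappa)$. The singular values in \eqref{eq:delta} are $1$-Lipschitz functions of $z$, so they are at least $a/(2\kappa)$ for $|z|\ge\rho$. Thus Lemma~\ref{lm:section} applies to the pair $(A/\rho,C/\rho)$, with $a/\rho$, $2\kappa$ and $4N$ in place of $a$, $\kappa$ and $N$.

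Let $V_tx=0$ and $j=t-4N\ge N$. Apply the lemma to the sequence that equals $(A/\rho)^kx$ for $0\le k\le t$ and vanishes for $k<0$. Only the jump at time $0$ contributes to the right-hand side, so $\N{A^jx}\le4\kappa\rho^j\N x$. The trajectory $A^kx$ has zero signal on $[0,j]$, and Theorem~\ref{thm:loop}(a) gives
\[
	\N x_{\Xs}^2\le4\kappa^2\N{A^jx}^2\le64\kappa^4e^{-j/\kappa}\N x^2\le e^{-(t-5N)/\kappa}\N x^2 .
\]
The last step uses $64\kappa^4\le e^{127\kappa}\le e^{N/\kappa}$. Since $\ker V_t$ has codimension at most $lt$, the Courant--Fischer theorem completes the proof.
\end{proof}

\section{CARE}\label{sec:care}
Replacing $(A,B,C)$ by $(A/\tau,B/\sqrt\tau,C/\sqrt\tau)$ with $\tau>0$ does not change the solutions of \eqref{eq:care}. We may therefore scale the data. In this section $\kappa\ge1$ and, with $\Omega=\{\re z\ge0\}$ in \eqref{eq:delta},
\begin{equation}\label{eq:hypc}
	\fbox{$\N A,\N B,\N C\le1$\quad and\quad $\delta\ge1/\kappa$.}
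\end{equation}
Let $\Xs$ and $\Ys$ be the positive semi-definite solutions of the CAREs for $(A,B,C)$ and $(A^{\HH},C^{\HH},B^{\HH})$. The eigenvalues of $A_\star=A-BB^{\HH}\Xs$ lie in the open left half plane. From here to the end of the section,
\[
	N=\lceil127(50\kappa)^2\rceil .
\]

\subsection{Cayley transformation}
A \emph{shift} is a number $\gamma$ with $\re\gamma>0$ that is not an eigenvalue of $A$. Following \cite{GL}, but allowing complex shifts, put $\beta=\sqrt{2\re\gamma}$, $\what A=A-\gamma I$, and
\begin{gather*}
	\wtd A=I+\beta^2\what A^{-1},\qquad \wtd B=\beta\what A^{-1}B,\qquad \wtd C=\beta C\what A^{-1},\qquad G=C\what A^{-1}B,\\
	B_\gamma=\wtd B(I+G^{\HH}G)^{-1/2},\qquad C_\gamma=(I+GG^{\HH})^{-1/2}\wtd C,\qquad A_\gamma=\wtd A-B_\gamma G^{\HH}C_\gamma .
\end{gather*}
Let $\D_\gamma$ be the map in \eqref{eq:dare} for $(A_\gamma,B_\gamma,C_\gamma)$. The \emph{ADI iteration} with shifts $\gamma_1,\gamma_2,\dots$ is
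\begin{equation}\label{eq:adi}
	X_0=0,\qquad X_t=\D_{\gamma_t}(X_{t-1}).
\end{equation}
Clearly $\rank X_t\le lt$. This is the quadratic ADI method \cite{WB}. Up to sign and conjugation conventions for the shifts, RADI and the Hamiltonian subspace iteration produce the same iterates whenever they are defined \cite{RADI}. A constant real shift gives FTA and SDA \cite{GL}.

We describe a step of $(A_\gamma,B_\gamma,C_\gamma)$ in the original variables. For $\xi\in\C^n$ and $\nu\in\C^m$, put $\xi'=A\xi+B\nu$ and
\begin{equation}\label{eq:change}
	x=\frac{\gamma\xi-\xi'}\beta,\qquad x_+=-\frac{\bar\gamma\xi+\xi'}\beta,\qquad
	u=(I+G^{\HH}G)^{1/2}\nu+(I+G^{\HH}G)^{-1/2}G^{\HH}\wtd Cx .
\end{equation}
Then $\xi=-\what A^{-1}(\beta x+B\nu)$, so $(\xi,\nu)\mapsto(x,u)$ is a bijection. Also $x_+=x-\beta\xi=\wtd Ax+\wtd B\nu$ and $C\xi=-(\wtd Cx+G\nu)$. Expressing $\nu$ through $u$, we obtain
\begin{equation}\label{eq:cayleystep}
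	x_+=A_\gamma x+B_\gamma u,\qquad \N{C_\gamma x}^2+\N u^2=\N{C\xi}^2+\N\nu^2 .
\end{equation}
Moreover $\N{x_+}_{\Xs}^2-\N x_{\Xs}^2=2\re\xi^{\HH}\Xs\xi'$. Together with \eqref{eq:care}, this gives
\begin{equation}\label{eq:square}
	\N{C_\gamma x}^2+\N u^2+\N{x_+}_{\Xs}^2-\N x_{\Xs}^2=\N{\nu+B^{\HH}\Xs\xi}^2 .
\end{equation}

Part (a) of the next lemma is well known.

\begin{lemma}\label{lm:cayley}
Suppose that \eqref{eq:hypc} holds.
\begin{enumerate}[(a)]
	\item For every shift $\gamma$, the matrices $\Xs$ and $\Ys$ solve \eqref{eq:dare} and \eqref{eq:dual} for $(A_\gamma,B_\gamma,C_\gamma)$. The closed-loop matrix at $\Xs$ is $(A_\star+\bar\gamma I)(A_\star-\gamma I)^{-1}$.
	\item For $\gamma=2$, the system $(A_2,B_2,C_2)$ satisfies \eqref{eq:hyp} with $a=5$ and with $50\kappa$ in place of $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $x$, take $\xi=\beta(\gamma I-A_\star)^{-1}x$ and $\nu=-B^{\HH}\Xs\xi$. This pair corresponds to $x$ under \eqref{eq:change} and makes the right-hand side of \eqref{eq:square} vanish. By \eqref{eq:bellman}, $\D_\gamma(\Xs)=\Xs$, and the minimizer has $x_+=(A_\star+\bar\gamma I)(A_\star-\gamma I)^{-1}x$. The transform of $(A^{\HH},C^{\HH},B^{\HH})$ with shift $\bar\gamma$ is $(A_\gamma^{\HH},C_\gamma^{\HH},B_\gamma^{\HH})$, which gives the claim on $\Ys$.

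(b) Here $\beta=2$, $\N{\what A}\le3$ and $\N{\what A^{-1}}\le1$. Hence $\N G\le1$ and $\N{B_2},\N{C_2}\le2$. Since $\wtd A=(A+2I)\what A^{-1}$ and $\N{(I+G^{\HH}G)^{-1}G^{\HH}}\le1/2$, we also have $\N{A_2}\le3+2=5$.

Let $|z|\ge1$ and write $x=\what Aw$. Then
\[
	(zI-\wtd A)x=\big((z-1)A-2(z+1)I\big)w,\qquad \wtd Cx=2Cw .
\]
If $|z-1|<1$, then $|z+1|>1$ and the first vector has norm at least $\N w$. If $|z-1|\ge1$, use \eqref{eq:hypc} at the point $2(z+1)/(z-1)$, whose real part is nonnegative. In both cases
\[
	\N{(zI-\wtd A)x}^2+\N{\wtd Cx}^2\ge\frac{\N w^2}{\kappa^2}\ge\frac{\N x^2}{9\kappa^2}.
\]
Now $\N{(zI-\wtd A)x}\le\N{(zI-A_2)x}+2\N{C_2x}$ and $\N{\wtd Cx}^2\le2\N{C_2x}^2$. So the left-hand side is at most $10(\N{(zI-A_2)x}^2+\N{C_2x}^2)$. The second singular value in \eqref{eq:delta} for $(A_2,B_2,C_2)$ is therefore at least $1/(10\kappa)=5/(50\kappa)$. The first is bounded by the same argument for the dual system.
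\end{proof}

Thus Section~\ref{sec:dare} applies to $(A_2,B_2,C_2)$ with the present value of $N$. In particular, Theorem~\ref{thm:rank} holds for the CARE with $50\kappa$ in place of $\kappa$.

\subsection{Arbitrary shifts}
Lemma~\ref{lm:cayley}(b) concerns a single shift far from the spectrum. General shifts vary from step to step and may come arbitrarily close to unstable eigenvalues of $A$. We treat them by writing the product of all closed-loop matrices as a function of the one for $\gamma=2$.

We use von Neumann's inequality \cite{vN}: if a matrix $F$ has norm at most $r$ with respect to some inner product, and $g$ is analytic near $\{|z|\le r\}$, then $g(F)$ has norm at most $\max_{|z|=r}|g(z)|$ with respect to the same inner product.

\begin{theorem}\label{thm:care}
Suppose that \eqref{eq:hypc} holds. Let $\gamma_1,\dots,\gamma_t$ have positive real parts and not be eigenvalues of $A$, and put
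\[
	S=\sum_{k=1}^t\frac{\re\gamma_k}{1+|\gamma_k|^2}.
\]
Then the iterate \eqref{eq:adi} satisfies $0\preceq X_t\preceq\Xs$ and
\[
	\err(X_t)\le120\,e^{-S/(16N)} .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:cayley}(a) and monotonicity, $0\preceq X_t\preceq\Xs$, so $\err(X_t)\le1$. Since $120e^{-72/16}>1$, we may assume that $S\ge72N$.

Let $F=(A_\star+2I)(A_\star-2I)^{-1}$ and $Z=\Xs+\Xs\Ys\Xs$. The maps $\mu\mapsto(\mu+2)/(\mu-2)$ and $\mu\mapsto(\mu+\bar\gamma_k)/(\mu-\gamma_k)$ both take the left half plane onto the unit disk. So the closed-loop matrix for $\gamma_k$ is $b_k(F)$, where $b_k$ is an automorphism of the disk with zero $\alpha_k=(\bar\gamma_k-2)/(\bar\gamma_k+2)$. Put $\Theta=b_1\cdots b_t$. By Lemma~\ref{lm:enclosure},
\begin{equation}\label{eq:theta}
	x^{\HH}(\Xs-X_t)x\le\N{\Theta(F)x}_Z^2 .
\end{equation}
We have
\[
	1-|\alpha_k|^2=\frac{8\re\gamma_k}{|\gamma_k+2|^2}\ge\frac{\re\gamma_k}{1+|\gamma_k|^2},\qquad
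	1-|b_k(z)|^2=\frac{(1-|\alpha_k|^2)(1-|z|^2)}{|1-\bar\alpha_kz|^2}.
\]
Consequently
\begin{equation}\label{eq:blaschke}
	|\Theta(z)|^2\le\exp\Big(-S\,\frac{1-|z|}{1+|z|}\Big),\qquad|z|<1 .
\end{equation}

To apply Theorem~\ref{thm:loop}(c) we need a factor $z^{3N}$. We therefore split the Taylor series as
\[
	\Theta(z)=h(z)+z^{3N}g(z),\qquad h(z)=\sum_{k=0}^{3N-1}\theta_kz^k ,
\]
and show first that $h$ is negligible. Cauchy's estimate on $|z|=1/2$ and \eqref{eq:blaschke} give $|\theta_k|\le2^ke^{-S/6}$, so
\begin{equation}\label{eq:head}
	\sum_{k=0}^{3N-1}|\theta_k|\le8^Ne^{-S/6}\le e^{-S/12}.
\end{equation}
By Theorem~\ref{thm:loop}(a) with $a=5$, we have $(1+\N{\Xs}\N{\Ys})^{1/2}\le1+2N\cdot25^N\le50^N$. Hence $\N{F^kx}_Z\le50^N\N{F^kx}_{\Xs}\le50^N\N x_{\Xs}$ for all $k\ge0$. Since $400<e^6$ and $6N\le S/12$,
\begin{equation}\label{eq:part1}
	\N{h(F)x}_Z\le400^Ne^{-S/6}\N x_{\Xs}\le e^{-S/12}\N x_{\Xs}.
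\end{equation}

Next let $r^2=1-1/(4N)$. Then $(1-r)/(1+r)\ge1/(16N)$, and $r^{3N}\ge1/2$ by Bernoulli's inequality. On $|z|=r$, estimates \eqref{eq:blaschke} and \eqref{eq:head} give
\[
	|g(z)|\le2\big(e^{-S/(32N)}+e^{-S/12}\big)\le4e^{-S/(32N)} .
\]
By Theorem~\ref{thm:loop}(b), $F$ has norm at most $r$ in the inner product defined by $Q$. Theorem~\ref{thm:loop}(c) and von Neumann's inequality now yield
\begin{equation}\label{eq:part2}
	\N{F^{3N}g(F)x}_Z\le\sqrt3\,\N{g(F)x}_Q\le4\sqrt6\,e^{-S/(32N)}\N x_{I+\Xs}.
\end{equation}
Add \eqref{eq:part1} and \eqref{eq:part2}, insert the result in \eqref{eq:theta}, and use $(1+4\sqrt6)^2<120$.
\end{proof}

As in discrete time, an error that is polynomially small in $\kappa$ suffices for stabilization.

\begin{theorem}\label{thm:feedbackc}
Suppose that \eqref{eq:hypc} holds. If $\wtd X$ is Hermitian and $\err(\wtd X)\le1/(4N^2)$, then all eigenvalues of $A-BB^{\HH}\wtd X$ have negative real part. In particular, this holds for the iterate of Theorem~\ref{thm:care} whenever $S\ge16N\log(480N^2)$.
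\end{theorem}
\begin{proof}
We use \eqref{eq:change}--\eqref{eq:square} with $\gamma=2$, and Lemma~\ref{lm:mode} for $(A_2,B_2,C_2)$. The choice $\xi=0$ gives $x=x_+=-B\nu/2$, at cost $\N\nu^2$. Lemma~\ref{lm:mode} with $z=1$ therefore shows that $\N{(I+\Xs)^{1/2}B}\le2N$.

Suppose that $(A-BB^{\HH}\wtd X)\xi=\mu\xi$ with $\re\mu\ge0$ and $\N\xi_{I+\Xs}=1$. Put $\nu=-B^{\HH}\wtd X\xi$ and $d=\N{C\xi}^2+\N\nu^2$. Then $\xi'=\mu\xi$, and \eqref{eq:cayleystep} and \eqref{eq:square} give
\begin{equation}\label{eq:mu}
	d+2\re\mu\,\N\xi_{\Xs}^2=\N{B^{\HH}(\Xs-\wtd X)\xi}^2\le4N^2\err(\wtd X)^2\le\frac1{4N^2}.
\end{equation}
By \eqref{eq:hypc}, $\N\xi^2\le\kappa^2d\le1/2$. Hence $\N\xi_{\Xs}^2\ge1/2$ and $\re\mu\le1$. The vector $x=(2-\mu)\xi/2$ thus has $\N x_{I+\Xs}^2\ge1/4$, and $x_+=zx$ with $z=(\mu+2)/(\mu-2)$ and $|z|\ge1$. The left-hand side of \eqref{eq:mu} equals $d+(|z|^2-1)\N x_{\Xs}^2$. By Lemma~\ref{lm:mode} it exceeds $1/(4N^2)$, a contradiction.
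\end{proof}

\section{Examples and discussions}\label{sec:examples}
The examples in this section are analysed exactly and give the lower bounds stated in the introduction. Two of them use the truncated creation operator $K\in\mathbb R^{n\times n}$, defined by
\[
	Ke_k=\sqrt{k/n}\;e_{k+1}\quad(1\le k<n),\qquad Ke_n=0 .
\]
It satisfies $\N K\le1$ and
\begin{equation}\label{eq:creation}
	\N{(zI-K)x}^2+|e_n^{\T}x|^2\ge\N x^2/n\qquad\text{for all }z\in\C,\ x\in\C^n .
\end{equation}
To see this, let $Re_k=\sqrt{k/n}\,e_{k+1}$ for all $k\ge1$, acting on finitely supported sequences. Then $R^*R-RR^*=I/n$. The left-hand side of \eqref{eq:creation} equals $\N{(zI-R)x}^2=\N{(\bar zI-R^*)x}^2+\N x^2/n$.

\begin{example}[The rate is optimal]\label{ex:scalar}
For the DARE take $A=1$ and $B=C=1/\kappa$, so that \eqref{eq:hyp} holds with $a=1$. Then $\Xs^2=1+\Xs/\kappa^2$, so $1\le\Xs\le2$ and $F=(1+\Xs/\kappa^2)^{-1}\ge e^{-2/\kappa^2}$. The lower bound in Lemma~\ref{lm:enclosure} gives
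\[
	\err(X_t)\ge\tfrac12e^{-4t/\kappa^2}.
\]

For the CARE fix any $\gamma_1,\dots,\gamma_t$ in the open right half plane. Take $A=\mathrm i\tau$ with $-1\le\tau\le1$, and $B=C=1/\kappa$. Then \eqref{eq:hypc} holds, $\Xs=1$, and $A_\star=\mathrm i\tau-\kappa^{-2}$. For each shift $\gamma$,
\[
	\int_{-\infty}^\infty\log\Big|\frac{A_\star-\gamma}{A_\star+\bar\gamma}\Big|^2\,\mathrm d\tau
	=\int_{-\infty}^\infty\log\frac{\tau^2+(\re\gamma+\kappa^{-2})^2}{\tau^2+(\re\gamma-\kappa^{-2})^2}\,\mathrm d\tau
	=4\pi\min\{\re\gamma,\kappa^{-2}\},
\]
and the integrand is nonnegative. So for some $\tau\in[-1,1]$ the sum of the $t$ integrands is at most $2\pi t/\kappa^2$. For this $\tau$, Lemmas~\ref{lm:enclosure} and~\ref{lm:cayley}(a) give
\[
	\err(X_t)\ge\tfrac12e^{-2\pi t/\kappa^2}.
\]
On the other hand, the constant shift $\gamma=2$ has $S=2t/5$ in Theorem~\ref{thm:care}. Its worst-case number of steps thus has the optimal order among all shift sequences that do not depend on the system.
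\end{example}

\begin{example}[The rank is optimal]\label{ex:rank}
For the DARE take $A=3I+K$, $B=I$ and $C=e_n^{\T}$. By \eqref{eq:creation}, hypothesis \eqref{eq:hyp} holds with $a=4$ and $\kappa=4\sqrt n$. The pair $(C,A)$ is observable, so the least eigenvalue $\lambda$ of $\Xs$ is positive. From $\Xs\succeq A^{\HH}\Xs(I+\Xs)^{-1}A$ and $\sigma_{\min}(A)\ge2$ we get $\lambda\ge4\lambda/(1+\lambda)$, that is, $\Xs\succeq3I$.

For the CARE take $A=(3I+K)/4$, $B=I$ and $C=e_n^{\T}/4$. Then \eqref{eq:hypc} holds with $\kappa=4\sqrt n$, and again $\Xs$ is positive definite. Since $A+A^{\HH}\succeq I$, evaluating \eqref{eq:care} at an eigenvector of $\Xs$ with eigenvalue $\lambda$ gives $\lambda^2\ge\lambda$. So $\Xs\succeq I$.

In both cases every Hermitian $\wtd X$ of rank less than $n=\kappa^2/16$ has $\err(\wtd X)\ge1/2$, as a vector in its kernel shows. Hence neither adaptive shifts nor projection methods can avoid rank of order $\kappa^2$.

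In the discrete-time example we also have $\rank X_t\le t$ and $X_t\preceq C^{\HH}C+A^{\HH}A\preceq17I$. So $|\det F_{X_t}|\ge3^n18^{-t}>1$ for $t\le n/3=\kappa^2/48$, and the feedback is not stabilizing. The number of steps in Theorem~\ref{thm:feedback} is thus optimal up to its logarithmic factor.

Finally, let $\kappa\ge2$ and $\rho=1-1/\kappa$. Take the DARE with $Ae_1=0$, $Ae_{k+1}=\rho e_k$, $B=0$ and $C=e_1^{\T}$. Then \eqref{eq:hyp} holds with $a=1$, and $\Xs=\operatorname{diag}(1,\rho^2,\rho^4,\dots)$. For large $n$, at least $\frac14\kappa\log(1/\varepsilon)$ of these eigenvalues exceed $\varepsilon$. Direct sums of $l$ copies of the two discrete-time systems show that, for $\kappa\ge4$, the count in Theorem~\ref{thm:rank} is optimal up to an absolute factor.
\end{example}

\begin{example}[The absolute error needs $\kappa^4$ steps]\label{ex:abs}
Put $\eta=n^{-1/2}$ and consider the DARE of order $n+1$ with
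\[
	A=\begin{bmatrix}2K^{\T}&0\\ \eta e_1^{\T}&1\end{bmatrix},\qquad
	B=\begin{bmatrix}2e_n&0\\0&\eta\end{bmatrix},\qquad
	C=\begin{bmatrix}I&0\\0&\eta\end{bmatrix}.
\]
Clearly $\N{Cx}\ge\eta\N x$. For $p=(p_1,p_2)$ put $\Lambda^2=\N{(zI-A^{\HH})p}^2+\N{B^{\HH}p}^2$. Then $\eta|p_2|\le\Lambda$, and \eqref{eq:creation} gives $2\eta\N{p_1}\le\Lambda+\eta|p_2|\le2\Lambda$. So \eqref{eq:hyp} holds with $a=3$ and $\kappa=3\sqrt{2n}$.

Write the state as $(\xi_k,\zeta_k)$ and the input as $(u_k,v_k)$, and consider the optimal infinite-horizon trajectory from $(e_n,0)$. The initial vector moves along the coordinates and reaches $e_1$ at time $n-1$ with amplitude $M$, where
\[
	M^2=4^{n-1}n!/n^n\ge\tfrac14(4/e)^n .
\]
The input $u_k$ reaches $e_1$ at time $k+n$ with amplitude $w_k=2Mu_k$. At each time these contributions occupy different coordinates. So the cost of $\xi$ and $u$ is a constant plus $q\sum_k|w_k|^2$, for some $q\ge1$.

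From time $n$ on we have $\zeta_{k+1}=\zeta_k+\eta(v_k+w_{k-n})$. This is a scalar problem with output weight $\eta^2$ and squared input coefficient $b^2=\eta^2(1+1/q)\le2\eta^2$. Its Riccati solution $P$ satisfies $P^2=\eta^2/b^2+\eta^2P\le1+P$, so $P\le2$. Its closed-loop factor is $(1+b^2P)^{-1}\ge e^{-4/n}$.

Up to time $n$, we have $\zeta_n=\eta M+\sigma$ with $\sigma=\eta\sum_{k<n}v_k$. The least cost of producing a given $\sigma$ is $H|\sigma|^2$, where $H\ge1$ by the Cauchy--Schwarz inequality. Minimizing $H|\sigma|^2+P|\zeta_n|^2$ gives $\zeta_n=\eta MH/(H+P)\ge\eta M/3$. By the lower bound in Lemma~\ref{lm:enclosure} and $\Xs\succeq C^{\HH}C$,
\[
	\N{\Xs-X_t}\ge\eta^2|\zeta_t|^2\ge\frac{(4/e)^n\,e^{-8t/n}}{36n^2},\qquad t\ge n .
\]
Since $\log(4/e)>8/25$, the absolute error at $t=\lfloor n^2/25\rfloor=\lfloor\kappa^4/8100\rfloor$ is still exponentially large in $\kappa^2$, and so is $\N{\Xs}$. Conversely, for bounded $a$, Theorems~\ref{thm:loop}(a) and~\ref{thm:dare} give $\N{\Xs-X_t}\le\varepsilon$ after $O(\kappa^4+\kappa^2\log(1/\varepsilon))$ steps. In this example the feedback is stabilizing and nearly optimal long before the absolute error is small.
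\end{example}

\section{Conclusion}\label{sec:conclusion}
In exact arithmetic, and for the error relative to $I+\Xs$, the worst-case number of steps of the iteration behind FTA, SDA and constant-shift RADI has order $\kappa^2\log(1/\varepsilon)$; for the CARE this refers to the scaling \eqref{eq:hypc} and a fixed shift such as $\gamma=2$. The bound does not depend on the dimension or on the stability of $A$. In this sense the results confirm the view of Guo and Liang that stability and shift strategies are unnecessary.

These are worst-case statements, and we have not optimized their constants. For stiff problems $\kappa$ is large, and shifts adapted to the spectrum can be far better. We have not analysed rounding errors, which matter when $V_t$ and $T_t$ have exponentially growing entries. It also remains open whether the logarithmic factor in the number of steps needed for stabilization can be removed.

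\appendix
\section{Sections of the Toeplitz operator}\label{app}
The proof of Lemma~\ref{lm:section} combines two classical devices: a weight of Carleman type, and localization by a quadratic partition of unity, as in the IMS formula \cite{CFKS}. The weight moves the circle on which the symbol is evaluated slowly outwards, from $|z|=1$ to $|z|\ge2a$, where $C$ is no longer needed. A qualitative precedent is the theorem that, for bounded Hilbert space operators, right invertibility of $[zI-A,\ B]$ for all $z\in\C$ implies exact controllability; see \cite{Takahashi}.

\begin{proof}[Proof of Lemma~\ref{lm:section}]
By translation we may assume that $t=N$. Extend the sequence by $x_{k+1}=Ax_k$ for $k\ge N$. Put
\[
	\delta_0=a/\kappa,\qquad L=\lceil4\pi\kappa\rceil\le14\kappa,\qquad r_k=1+\frac{\delta_0}{4L}\max\{k,0\}.
\]
Since $N-L\ge113\kappa^2\ge8\kappa L$, we have $r_k\ge2a$ for $k\ge N-L$.
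Define weights by $\varphi_k=1$ for $k\le0$ and $\varphi_{k+1}=\varphi_k/r_k$, and put
\[
	f_k=\varphi_kx_k,\qquad g_k=r_kf_{k+1}-Af_k=\varphi_k(x_{k+1}-Ax_k).
\]
For $k\ge N$ we have $g_k=0$ and $\N{f_{k+1}}\le\N{f_k}/2$. So $\N f=(\sum_k\N{f_k}^2)^{1/2}$ is finite.

Let $\chi_k=\sqrt{2/L}\,\sin(\pi k/L)$ for $0\le k\le L$, and $\chi_k=0$ otherwise. Then
\begin{equation}\label{eq:window}
	\sum_k\chi_k^2=1,\qquad \sum_k(\chi_{k+1}-\chi_k)^2=4\sin^2\frac{\pi}{2L}\le\frac{\pi^2}{L^2}.
\end{equation}
We claim that for every integer $j$,
\begin{equation}\label{eq:local}
	\delta_0^2\sum_k\chi_{k-j}^2\N{f_k}^2\le\sum_k\N{r_j\chi_{k+1-j}f_{k+1}-\chi_{k-j}Af_k}^2+\sum_{k<N}\chi_{k-j}^2\N{Cf_k}^2 .
\end{equation}
Apply the hypothesis at $z=r_je^{\mathrm i\theta}$ to the vector $\sum_k\chi_{k-j}f_ke^{-\mathrm ik\theta}$, and integrate over $\theta$. By Parseval's identity this gives \eqref{eq:local} with the last sum extended over all $k$. If $j<N-L$, the additional terms vanish. If $j\ge N-L$, then $\sigma_{\min}(zI-A)\ge a\ge\delta_0$ on $|z|=r_j$, and the same argument works without the terms containing $C$. This proves the claim.

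The vector in the middle sum of \eqref{eq:local} equals
\[
	\chi_{k+1-j}\,g_k+(r_j-r_k)\chi_{k+1-j}\,f_{k+1}+(\chi_{k+1-j}-\chi_{k-j})Af_k .
\]
Whenever $\chi_{k+1-j}\ne0$ we have $|k-j|\le L$, and hence $|r_j-r_k|\le\delta_0/4$. Sum \eqref{eq:local} over $j$, take square roots, and use the triangle inequality together with \eqref{eq:window}:
\[
	\delta_0\N f\le\Big(\sum_{k<N}\big(\N{g_k}^2+\N{Cf_k}^2\big)\Big)^{1/2}+\Big(\frac{\delta_0}4+\frac{\pi a}L\Big)\N f .
\]
Since $\pi a/L\le\delta_0/4$, it follows that
\[
	\N f^2\le\frac4{\delta_0^2}\sum_{k<N}\big(\N{g_k}^2+\N{Cf_k}^2\big).
\]
The lemma follows because $\varphi_k\le1$ for all $k$ and $\varphi_k=1$ for $k\le0$.
\end{proof}

\end{document}
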